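# Santa Claus with Restricted Subadditive Valuations: An $O(\log\log n)$ Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study max-min fair allocation of $m$ indivisible items to $n$ players in the restricted setting, where the players share one valuation and each can use only some of the items. Asadpour, Feige and Saberi [1] used hypergraph matchings to bound the integrality gap of the configuration LP by 5 when the valuation is additive. Their counting argument fails for subadditive valuations, since deleting a tiny fraction of a bundle can destroy almost all of its value. We prove that the gap is $O(\log\log n)$ for every monotone subadditive valuation. Hence the optimum can be estimated within this factor in polynomial time, given value and demand queries. The main step needs no restriction on who values what: for arbitrary monotone subadditive valuations, every player can receive $\frac1{16}$ of the LP value if each item may be shared by $O(\log\log n)$ players. The proof combines an ascending auction for relaxed hypergraph matchings with a strategy-stealing argument. It does not give a polynomial time algorithm for finding the allocation.

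## 1 Introduction

In an allocation problem, a set $R$ of $m$ items is divided among $n$ players, and player $i$ has value $f_i(S)$ for a bundle $S\subseteq R$. Throughout, a *valuation* is a monotone set function with $f(\emptyset)=0$ that is *subadditive*, meaning $f(A\cup B)\le f(A)+f(B)$. Subadditivity is the most general of the standard ways to exclude complements between items. It covers additive and submodular functions.

When the objective is the social welfare $\sum_i f_i(S_i)$, this generality costs little. Feige [12] showed that the configuration LP can be rounded with a loss of a factor 2. That guarantee is an average over the players, and some of them may get nothing.

In *max-min fair allocation*, or the *Santa Claus problem*, the objective is $\min_i f_i(S_i)$. Here the configuration LP has integrality gap $\Omega(\sqrt n)$ already for additive valuations [3]. (We write gaps as factors larger than 1.) Chen, Feng, Hu, Li and Zhang [7] recently obtained a matching $O(\sqrt n)$ approximation for subadditive valuations.

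Much more is possible in the *restricted* problem, where $f_i(S)=f(S\cap\Gamma_i)$ for a common valuation $f$ and sets $\Gamma_i\subseteq R$. For additive $f$, Bansal and Sviridenko [3] reduced the problem to a conjecture on set systems, which Feige [13] proved. Asadpour, Feige and Saberi [1] connected it to Haxell's theorem on hypergraph matchings [16] and obtained a gap of 5. The gap has since been lowered to $53/15$ [17] and $3.4$ [6], and a ratio of $4+\epsilon$ is attainable in polynomial time [8,10]. A ratio below 2 is NP-hard to attain [5]. For submodular $f$, Bamas, Garg and Rohwedder [2] gave an $O(\log\log n)$ approximation, which Li [18] improved to a constant.

All these upper bounds for the restricted problem measure the damage to a bundle by additive weights. General subadditive valuations resist this. For a standard example, let $S=\mathbb F_2^r\setminus\{0\}$, and let $f(A)$ be the least number of linear functionals that have no common zero in $A$. Then $f(S)=r$. But deleting a subspace of codimension $s$, which is less than a $2^{-s}$ fraction of $S$, leaves value at most $s$. One can get a gap of $O(\log m/\log\log m)$ by combining the clustering of [3], independent rounding and a lemma of Feige [14]. Apart from this and $O(\sqrt n)$, we know of no earlier bound for subadditive $f$. Our main result is the following.

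**Theorem 1.** *In the restricted problem with a monotone subadditive valuation, the configuration LP has integrality gap $O(\log\log n)$. Given value and demand queries to $f$, the optimal value can be estimated within a factor $O(\log\log n)$ in polynomial time.*

We derive it from a rounding result in which the players may have unrelated valuations.

**Theorem 2.** *Let $f_1,\dots,f_n$ be arbitrary monotone subadditive valuations for which the configuration LP is feasible with value $T$. Then there are bundles $S_1,\dots,S_n$ with $f_i(S_i)\ge T/16$ for every $i$, such that each item lies in $O(\log\log n)$ of them.*

The proof has two main ingredients. In Sect. 2 we give an auction that selects one hyperedge per player and lets *every* player keep all but a tiny weighted fraction of it. In Sect. 3 we show that a subadditive player can choose her weights so that she need only reclaim a sparse random subset of whatever she loses. Because these subsets are sparse, the next auction loses a much smaller fraction, and $O(\log\log n)$ rounds suffice. The loss in value is a constant factor for all the rounds together.

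The closest earlier result concerns the maximin share. Seddighin and Seddighin [19], with the improvement in [14], showed that subadditive players can each receive an $\Omega(1/\log\log n)$ fraction of it. There the fractional solution gives every player the same fraction of every item, so the players left over after a partial allocation use little of each item. For a general LP solution this fails, because the leftover players may all want the same items. Our proof also draws on the squaring of probabilities and the minimax argument of Dütting, Kesselheim and Lucier [11], and on the symmetry arguments of Feige [12] and of Correa and Cristi [9].

We do not obtain a constant gap. As in [1], the LP provides the estimate, while the rounding is not known to be efficient.

### 1.1 The Configuration LP

Given a target $T>0$, a *configuration* of player $i$ is a bundle $S$ with $f_i(S)\ge T$. The LP has a variable $x_{iS}\ge0$ for each configuration, and two kinds of constraints:

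- For every player $i$: $\sum_S x_{iS}=1$.
- For every item $j$: $\sum_{i}\sum_{S\ni j}x_{iS}\le 1$.

Let optLP be the largest feasible target, or 0 if there is none. It is at least the optimal value OPT, and the integrality gap is the worst ratio between the two.

A *demand query* returns a bundle maximizing value minus price, for given item prices. With such queries optLP can be computed up to a constant factor, by the following standard argument. The LP is infeasible exactly when there are $y,z\ge0$ with $\sum_i y_i-\sum_j z_j\ge1$ and $z(S)\ge y_i$ for every configuration $S$ of every player $i$.

To separate for a player with $y_i>0$, find a set $D$ maximizing $f_i(D)-Tz(D)/(2y_i)$ among subsets of $\{j:z_j<y_i\}$. If the maximum is at most $T/2$, no constraint of $i$ is violated. Otherwise $f_i(D)>T(1+\rho)/2$, where $\rho=z(D)/y_i$. Greedy merging splits $D$ into at most $2\rho+1$ parts, each of $z$-weight below $y_i$. By subadditivity one part has value at least $T/4$, so it gives a violated constraint for the target $T/4$.

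Thus the ellipsoid method either proves that $T$ is infeasible or finds a solution with target $T/4$. We try the powers of two spanning the range from the least positive value of an item to $f(R)$. The second claim of Theorem 1 therefore follows from the first.

## 2 Relaxed Matchings in Hypergraphs

Consider $N$ *groups*, each with a finitely supported distribution over hyperedges $A\subseteq R$. The *load* of this system is $\max_j\sum_i\Pr_i[j\in A]$. Each hyperedge comes with its own weight vector $w\ge0$, where $w(A)\le1$. The hyperedges may have any sizes, and their weights need not be related.

**Theorem 3.** *Suppose that the load is at most $\lambda$, where $0<\lambda\le\frac1{16}$, and let $d\ge1$ be an integer. Then we can choose for each group $i$ a pair $(A_i,w_i)$ from its support and a set $K_i\subseteq A_i$, so that every item lies in at most $d$ of the sets $K_i$, and*
$$w_i(A_i\setminus K_i)\le 16(8\lambda)^d\qquad\text{for every } i.$$

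The matchings of [1] keep a constant fraction of each hyperedge, for hyperedges of equal size. Weighted versions appear in [2] and, with a constant fraction, in [18]. What we need here is that the loss decreases exponentially in $d$. Our proof uses ascending prices, as in the auction algorithm [4], and charges discarded bids geometrically, as in [15].

*Proof.* Put $\kappa=1/(8\lambda)\ge2$ and $\epsilon=16\kappa^{-d}$. Every item $j$ has a price $\pi_j$, initially 1. A group makes a *bid* by choosing a pair $(A,w)$ from its support that minimizes $\pi(A)$. The *cost* of the bid is $c=\pi(A)$, and we update
$$\pi_j\leftarrow\kappa(\pi_j+w_jc)\qquad\text{for all } j\in A.$$
A bid *loses* an item $j\in A$ once $d$ later bids contain $j$. It is *dead* once its lost items have weight more than $\epsilon$, and *live* until then. As long as some group has no live bid, let one such group bid.

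If this stops, take the live bid of each group, and let $K_i$ be the items that it has not lost. These sets have the required properties. It remains to prove termination.

Fix any moment, and let $\Pi$ be the current total price. A bid of cost $c$ raised the total by at most $2\kappa c$. We bound the costs of the live and the dead bids separately.

Each group has at most one live bid. Prices never decrease, so its cost is at most the expected current price of a hyperedge of that group. Hence the live bids cost at most $\lambda\Pi$ in total.

Now fix an item $j$, and record its price just after each bid that contains it. Consecutive records grow by a factor of at least $\kappa$. So the records of the bids that have lost $j$ sum to at most $2\kappa^{-d}\pi_j$. On the other hand, the records of a dead bid of cost $c$ on its lost items sum to at least $\kappa c\epsilon$. Summing over all items gives
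$$\sum_{\text{dead bids}}\kappa c\le\frac{2\kappa^{-d}}{\epsilon}\,\Pi=\frac\Pi8.$$

Therefore $\Pi\le m+2\kappa\lambda\Pi+\Pi/4=m+\Pi/2$, that is, $\Pi\le2m$. A bid with $A\neq\emptyset$ raises $\Pi$ by at least 1, and a bid with $A=\emptyset$ never dies. So there are at most $m+N$ bids. □

### 2.1 Very Small Load

Once the load is below the reciprocal of the number of players, subadditive players can be served directly. The next lemma adapts the arguments of [9,12].

**Lemma 1.** *For $i=1,\dots,k$, let $v_i$ be a valuation, $P_i$ a fixed set, and $A_i$ a random set that always satisfies $v_i(P_i\cup A_i)\ge\gamma$. Suppose that the sets $A_i$ have load $\lambda<1/k$. Then there are pairwise disjoint sets $B_i$, each contained in a possible value of $A_i$, with $v_i(P_i\cup B_i)\ge\gamma/2$ for every $i$.*

*Proof.* Define a random infinite tree, called a *world*, as follows. A world contains one sample of each $A_i$, and each of these samples has $k$ further worlds attached to it. All samples are independent.

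A *chain* for item $j$ in a world $W$ is a sequence of samples containing $j$, where the first belongs to $W$ and each later one belongs to a world attached to its predecessor. The expected number of chains of length $s$ is at most $\lambda(k\lambda)^{s-1}$, which tends to 0. So the maximum length $h_W(j)$ of a chain is almost surely finite. It is 0 if there is no chain.

Draw a world $W$, with samples $A_1,\dots,A_k$. The *score* of $i$ for $j$ is the maximum length of a chain for $j$ that starts at $A_i$, or 0 if $j\notin A_i$. Let $B_i$ consist of the items of $A_i$ for which $i$ has a strictly higher score than everyone else. These sets are disjoint.

Fix $i$ and condition on $A_i$. Let $W_1,\dots,W_k$ be the worlds attached to $A_i$. Obtain $W_0$ from $W$ by replacing $A_i$ and its attached worlds with an independent copy. Then $W_0,\dots,W_k$ are independent and identically distributed. Define
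$$L_s=\{j\in A_i: h_{W_s}(j)>h_{W_r}(j)\text{ for all } r\ne s\},\qquad s=0,\dots,k.$$
For $j\in A_i\setminus L_0$, the score of $i$ is at least $1+h_{W_0}(j)$, while every other score is at most $h_{W_0}(j)$. Hence $B_i\supseteq A_i\setminus L_0$.

The sets $L_s$ are disjoint, so any two of the sets $P_i\cup(A_i\setminus L_s)$ cover $P_i\cup A_i$. By subadditivity, at most one of them has value below $\gamma/2$. By symmetry, this happens for $s=0$ with probability at most $1/(k+1)$. A union bound over the $k$ players completes the proof. □

## 3 An $O(\log\log n)$ Gap through a Game

An *offer* is a pair $(S,v)$, where $S\subseteq R$ and $v$ is a valuation on the subsets of $S$. Its *value* is $v(S)$. We assume $n\ge4$, and take logarithms in base 2.

**Theorem 4.** *There is an integer $\Delta=\Delta(n)=O(\log\log n)$ with the following property. Suppose that at most $n$ groups have finitely supported distributions over offers of value at least 1, with load at most 2. Then we can choose for each group an offer $(S,v)$ from its support and a set $S'\subseteq S$ with $v(S')\ge\frac1{16}$, so that every item lies in at most $\Delta$ of the chosen sets $S'$.*

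Theorem 2 follows by scaling $T$ to 1 and making each player a group. We prove Theorem 4 in Sects. 3.1 and 3.2, and deduce Theorem 1 in Sect. 3.3.

### 3.1 The Repair Game

Fix an offer $(S,v)$ of value at least $\gamma$, and positive numbers $\epsilon_0,\dots,\epsilon_{J-1}$. A *position* is a pair $(P,A)$ of subsets of $S$. Think of $P$ as the items that a player has secured, and of $A$ as those that she still claims. At stage $r$ she announces weights, and an adversary takes a set $L\subseteq A$ of weight at most $\epsilon_r$. She secures $A\setminus L$, and renews her claim on a sparse random subset of $L$.

Formally, we define winning positions by backward induction.

- At stage $J$, the position $(P,A)$ is *winning* if $v(P\cup A)\ge\gamma/2$.
- At stage $r<J$, a set $L\subseteq A$ is *repairable* for $(P,A)$ if there is a random set $A'\subseteq L$, containing each item with probability at most $2\epsilon_r$, such that $(P\cup(A\setminus L),A')$ is always winning at stage $r+1$. We call $A'$ a *repair*.
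- At stage $r<J$, the position $(P,A)$ is *winning* if there is a probability vector $w$ on $R$ such that every $L\subseteq A$ with $w(L)\le\epsilon_r$ is repairable. We call $w$ a *certificate*.

**Lemma 2.** *The position $(\emptyset,S)$ is winning at stage 0, for every $J$ and all $\epsilon_0,\dots,\epsilon_{J-1}$.*

*Proof.* We prove a stronger claim by backward induction on $r$: if $P_1\cup P_2\cup A=S$, then at least one of $(P_1,A)$ and $(P_2,A)$ is winning at stage $r$. For $r=J$ this is subadditivity.

Let $r<J$, and suppose that neither position is winning. For $a\in\{1,2\}$ and every probability vector $w$, some set $L\subseteq A$ with $w(L)\le\epsilon_r$ is not repairable for $(P_a,A)$. By the minimax theorem, there is a random set $L_a\subseteq A$ that is never repairable for $(P_a,A)$ and contains each item with probability at most $\epsilon_r$.

Draw $L_1$ and $L_2$ independently, and put $P_a'=P_a\cup(A\setminus L_a)$. Then
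$$P_1'\cup P_2'\cup(L_1\cap L_2)=S.$$
By induction, one of the positions $(P_a',L_1\cap L_2)$ is always winning at stage $r+1$. We may assume that the first is winning with probability at least $\frac12$. Fix a value of $L_1$ for which this probability, over $L_2$, is still at least $\frac12$.

Condition $L_2$ on the event that $(P_1',L_1\cap L_2)$ is winning. Then $L_1\cap L_2$ contains each item with probability at most $2\epsilon_r$, so it is a repair of $L_1$ for $(P_1,A)$. This is a contradiction. □

### 3.2 Proof of Theorem 4

Make 384 disjoint copies of $R$, and let each group place its whole offer in a uniformly random copy. The load is now at most $\frac1{192}$. We work with the copies as separate items, and multiply the final multiplicity by 384.

Let $t$ be the least positive integer with $2^t>4(32tn)^3$, so that $t=O(\log n)$. We first pass to a regular set system, like the one in the conjecture of [3]. A union bound over the items would make $t$ depend on $m$. One stage of the game avoids this.

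**Lemma 3.** *We can choose for each group a list of $32t$ offers of value at least $\frac14$, each the restriction of an offer in its support to a subset, so that every item lies in at most $t$ of the listed offers.*

*Proof.* Draw $32t$ independent samples from each group, and let $k\le32tn$ be the total number of samples. Apply Lemma 2 to each offer with $J=1$, $\gamma=1$ and $\epsilon_0=1/(4k^2)$, and fix a certificate for it in advance.

Call an item *crowded* if it lies in more than $t$ samples. Condition on one sample $(S,v)$ with certificate $w$, and let $L$ be the set of its crowded items. For $j\in S$, the number of other samples containing $j$ is a sum of independent indicators with mean at most $t/6$. By the Chernoff bound, it is at least $t$ with probability at most $(e/6)^t\le2^{-t}$. So $\mathbb E\,w(L)\le2^{-t}$. By Markov's inequality, the probability that $w(L)>\epsilon_0$ for some sample is at most $4k^32^{-t}<1$.

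Fix an outcome in which every such $L$ is repairable. The $k$ repairs $A'$ have load at most $2k\epsilon_0<1/k$, and each satisfies $v((S\setminus L)\cup A')\ge\frac12$. Lemma 1 gives disjoint sets $B\subseteq L$ with $v((S\setminus L)\cup B)\ge\frac14$. List the sets $(S\setminus L)\cup B$. A crowded item lies in at most one of them, and any other item lies in at most $t$. □

Now set
$$J=\lceil\log\log n\rceil,\qquad \epsilon_r=(16t)^{-2^{r+1}},\qquad \lambda_r=2t\epsilon_{r-1}\quad(r\ge1).$$
For $r\ge1$ we have $\epsilon_r=\epsilon_{r-1}^2$ and $8\lambda_r\le\sqrt{\epsilon_{r-1}}\le\frac1{16}$. Hence
$$16(8\lambda_r)^5\le\epsilon_r,\qquad\text{and}\qquad \lambda_J\le\sqrt{\epsilon_{J-1}}\le n^{-2}.\tag{1}$$
Apply Lemma 2 to each listed offer with these parameters and $\gamma=\frac14$. We play $J$ rounds.

*Round 0.* Give each group the uniform distribution on its list, and weight each offer $(S,v)$ by a certificate of $(\emptyset,S)$. The load is at most $\frac1{32}$. Apply Theorem 3 with $d_0=\lceil\log t\rceil+6$, so that $16\cdot4^{-d_0}\le\epsilon_0$. This selects one offer $(S,v)$ per group, which stays fixed from now on. It also gives a set $K\subseteq S$ such that $S\setminus K$ is repairable. Put $P=K$, and let $A'$ be a repair.

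*Round $r$, for $1\le r<J$.* Each group has a fixed set $P$ and a random set $A'$ such that $(P,A')$ is always winning at stage $r$. The set $A'$ lies inside the selected offer and contains each item with probability at most $2\epsilon_{r-1}$. An item belongs to at most $t$ selected offers, so the sets $A'$ have load at most $\lambda_r$.

Weight each possible value $A$ of $A'$ by a certificate of $(P,A)$, and apply Theorem 3 with $d=5$. By (1), each group obtains a value $A$ and a set $K\subseteq A$ such that $A\setminus K$ has weight at most $\epsilon_r$, and is therefore repairable. Add $K$ to $P$, and let the new $A'$ be a repair.

*The end.* After round $J-1$, each group has $v(P\cup A')\ge\frac18$ for every value of $A'$. These last repairs have load at most $\lambda_J<1/n$. Lemma 1 gives disjoint sets $B$ with $v(P\cup B)\ge\frac1{16}$, and we take $S'=P\cup B$.

An item is given to at most $d_0$ groups in round 0, to at most 5 in each later round, and to at most one at the end. Returning to the original items, Theorem 4 holds with
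$$\Delta=384\,(\lceil\log t\rceil+5J+2)=O(\log\log n).\qquad\square$$

### 3.3 From Shared Items to an Allocation

Shared items can be divided as long as each of them is small. The next lemma and its proof are due to Feige [14]. We include the proof for completeness.

**Lemma 4 (Feige [14]).** *Let $v_i$ be valuations, and suppose that every item lies in at most $2^r$ of the sets $A_i$. If $v_i(\{j\})\le\delta$ for all $i$ and $j\in A_i$, then there are disjoint sets $B_i\subseteq A_i$ with $v_i(B_i)\ge2^{-r}v_i(A_i)-\delta$.*

*Proof.* Suppose that a player with valuation $v$ holds a set $P$, and that she and an opponent take turns picking items from a set $X$. Let $F(P,X)$ be the final value that she can guarantee if she moves first, and $G(P,X)$ if she moves second. Both equal $v(P)$ when $X=\emptyset$. Otherwise
$$F(P,X)=\max_{j\in X}G(P+j,X-j),\qquad G(P,X)=\min_{j\in X}F(P,X-j).$$

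Moving an item $j$ from $X$ to $P$ decreases neither $F$ nor $G$, and consequently $G\le F$. We check this by induction on $|X|$, the case $|X|=1$ being monotonicity. For $G$, let the opponent make the same pick before the move as she optimally does after it. For $F$, let the player repeat her optimal pick after the move. If that pick was $j$ itself, use $G\le F$ on $X-j$.

Now let two sides divide $X$, each using the opponent's optimal strategy against the other. The first gets value at most $F(\emptyset,X)$ and the second at most $G(\emptyset,X)$. By subadditivity these sum to at least $v(X)$. So $F(\emptyset,X)\ge v(X)/2$ for every $X$, and hence $G(\emptyset,X)\ge(v(X)-\delta)/2$.

Consider the case $r=1$. Each player $i$ plays this game on $A_i$, with goal $(v_i(A_i)-\delta)/2$. At most one player holds a token. We maintain that $F$ meets the goal for the holder, and that $G$ meets the goal for everyone else. The holder makes her optimal pick. If another player wanted that item, this counts as her opponent's move, and the token passes to her. If not, or if the holder has nothing to pick, the token goes to any player with items left, which is safe because $G\le F$. When no items remain, every goal is met.

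For general $r$, pair up the players who want each item, and make one copy of the item for each pair or unpaired player. The case $r=1$ reduces the multiplicity to at most $2^{r-1}$, and turns a value $u$ into at least $(u-\delta)/2$. Repeat this $r$ times. □

*Proof of Theorem 1.* We may assume $\mathrm{optLP}>0$. Scale so that $\mathrm{optLP}=1$, and put $\delta=1/(64\Delta)$. Call an item $j$ *fat* if $f(\{j\})\ge\delta$, and *thin* otherwise. Take a feasible LP solution in which the configurations of player $i$ lie in $\Gamma_i$. Replace each configuration that contains a fat item by one such item. We now use the clustering of Bansal and Sviridenko [3].

The single items define a weighted bipartite graph between players and fat items. Shifting weight around cycles makes its support a forest, without changing the total weight at any vertex. Discard isolated items, and root each tree at a player. At each item, delete all edges to children except a heaviest one. The total weight at an item is at most 1, so every deleted edge has weight at most $\frac12$. In each resulting component, the top vertex is a player and every item has degree 1 or 2.

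Choose any player in a component. Every other player can take the adjacent item on her path to the chosen one, and these items are distinct. So if the component has an item of degree 1, we choose its neighbor, give her that item, and serve all its players with fat items.

Call each remaining component a *group*. A group with $s$ players has $s-1$ items, and only its top player can have lost an edge. Its players therefore have total weight at most $s-1+\frac12$ on fat items, and at least $\frac12$ on configurations made of thin items. Normalizing the latter weights gives each group a distribution over offers $(S,f_i)$ of value at least 1, with load at most 2.

Theorem 4 selects one player from each group and gives her a set of thin items of value at least $\frac1{16}$. Each item lies in at most $\Delta$ of these sets. Apply Lemma 4 with $\Delta\le2^r<2\Delta$. The selected players receive disjoint bundles of value at least
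$$\frac1{32\Delta}-\delta=\delta.$$
All other players receive distinct fat items. Hence $\mathrm{OPT}\ge\mathrm{optLP}/(64\Delta)$. □

The restriction on the valuations was used only to handle fat items. By Theorem 2 and Lemma 4, the same gap holds for unrelated subadditive valuations whenever no item is worth more than $\mathrm{optLP}/(64\Delta)$ to any player.

## 4 Open Directions

The following questions remain.

1. *Integrality gap.* Is the gap constant for restricted subadditive valuations? We know no superconstant lower bound. Our only unbounded loss is the multiplicity $\Delta$ in Theorem 4. A constant $\Delta$ would also give subadditive players a constant fraction of their maximin shares.
2. *Approximation algorithms.* Can an allocation of value $\Omega(\mathrm{OPT}/\log\log n)$ be found in polynomial time with demand queries? The auction of Theorem 3 ends after at most $m+N$ bids, but we do not know how to compute the strategies in Lemmas 2 and 4 efficiently.
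3. *Other problems.* Theorem 3 turns a bound on the fractional load into a guarantee for every player, with no assumption on the sizes of the hyperedges. Which other guarantees, known so far only on average, can be made to hold for everyone in this way?
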